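# Finding Faces Is Not Enough: Lower Bounds for Subset-Separable Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonnegative matrix factorization (NMF) writes a nonnegative matrix $M$ as a product $AW$ of nonnegative matrices with inner dimension $r$. After normalization, the rows of $W$ are the vertices of a hidden simplex containing the rows of $M$.

The factorization is subset-separable when each vertex is an intersection of faces that carry data. Ge and Zou proposed to find these faces from well-centered data points, discard false positives using a general position assumption, and intersect what remains. Ananthanarayanan made the first step cheaper with a quadratic program.

We prove a limit that no improvement in face finding can overcome. Without general position, finding an NMF is NP-hard already when the faces are vertices and well-centered edges. With general position as defined by Ge and Zou, which allows nested faces, it is NP-hard for faces of dimension at most three. Both bounds hold for noiseless, polynomially conditioned data, even if a small inverse polynomial error is allowed. Both dimensions are optimal for noiseless data unless P = NP. Dimension zero is the separable case, and we give a polynomial time algorithm for dimension two under general position. The construction also shows that the recovery theorems of Ge and Zou are false as stated when faces are nested.

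## Notation

We write $[n]=\{1,\dots,n\}$, $e$ for the all-ones vector and $e_j$ for a standard basis vector. The $i$th row of $M$ is $M^i$, viewed as a column vector, and $\sigma_k$ is the $k$th largest singular value. Unmarked norms are Euclidean. In a reduction from a formula, "poly" is a fixed polynomial in the size of the formula, and $O^*(\cdot)$ hides such a factor.

# Chapter 1. Introduction

An NMF explains each data point as a mixture of $r$ unknown sources:

$$M=AW,\qquad A\in\mathbb R_+^{n\times r},\quad W\in\mathbb R_+^{r\times m}.\tag{1.1}$$

Provable algorithms need assumptions on the mixtures. We ask how much is gained by assuming that the faces of the hidden simplex are easy to find.

## 1.1 The subset-separable model

The following work is the closest to ours.

- Vavasis [9] proved that exact NMF is NP-hard. Stronger lower bounds for general inputs appear in [3, 7]. These results do not provide well-centered faces. We borrow the architecture of [9]: a gadget with two solutions for each variable, and a height coordinate for testing clauses.

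- Under separability [4], each source is itself a data point, and NMF takes polynomial time [3].

- Ge and Zou [5] introduced subset separability. Their Theorems 4.1 and 4.2 state that the Face-Intersect algorithm recovers $W$ in polynomial time if the faces are *properly filled*. This means that they have center points and that the data are in general position.

- Ananthanarayanan [2] replaced the face finding step of [5] by one quadratic program and kept the remaining steps.

- Abdolali and Gillis [1] recover the simplex from its facets. They assume that true facets hold more data points than the other facets of the data's convex hull.

## 1.2 Our contributions

We determine the face dimension at which noiseless subset-separable NMF becomes hard.

| Assumption on the faces | Polynomial time | NP-hard (Corollary 14) |
|---|---|---|
| Well-centered | dimension 0, by [3] | dimension at most 1 |
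| Properly filled, nesting allowed | dimension at most 2 (Theorem 15) | dimension at most 3 |

The first row shows that general position cannot be dropped, even one step beyond separability. The second shows that its published form is insufficient. A center point of noiseless data determines its face by linear programming, so the bounds hold even with a perfect face finder.

For faces of one dimension more, hardness under randomized reductions persists when the NMF is promised to be unique. We also locate the boundary for properly filled faces of arbitrary dimension, using a measure of nesting called *excess*. The noiseless problem is polynomial for excess at most one and NP-hard for excess two.

The main difficulty in the reduction is that the satisfying assignment is unknown. The data must therefore fill the faces belonging to *both* values of each variable, while lying in the simplex of *every* satisfying assignment.

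**Structure of the paper:** Chapter 2 gives the definitions. Chapter 3 builds the data from a formula. Chapter 4 proves the lower bounds and the matching algorithm. Chapter 5 gives examples and conclusions.

# Chapter 2. Preliminaries and Background

## 2.1 Geometric view

We scale the rows of $M$ and $W$ to sum to one, and identify factorizations that differ by the order of the vertices. In all exact factorizations below, $W$ has linearly independent rows.

A *face* is a set $S\subseteq[r]$ of vertices. Its dimension is $|S|-1$, and its linear span is written $\langle S\rangle$. A vector has *support* $S$ if it is a combination of the vertices in $S$ with all coefficients positive. We use the same terms for a cone with linearly independent generators.

## 2.2 Subset separability

The next two definitions are from [5].

**Definition 1** (Subset separability). A factorization is *subset-separable by* a family $\mathcal F$ of proper faces if each member of $\mathcal F$ is the support of a row of $M$, and for all $i\ne j$ some member contains $i$ but not $j$.

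**Definition 2** (Properly filled faces). The family is $(N,H,\gamma)$ *properly filled* if the following conditions hold.

- **(C1)** For each non-singleton $S\in\mathcal F$, some row with support $S$, called a *center*, is a convex combination $\sum_i\alpha_iM^i$ of other rows. The matrix $\sum_i\alpha_iM^i(M^i)^T$ has rank $|S|$, and its nonzero singular values are at least $\gamma$.
- **(C2)** Each non-singleton $S\in\mathcal F$ is the support of at least $N$ rows.
- **(G)** Let $\epsilon\ge0$, and let $Q$ be a subspace with $1<\dim Q<r$. If $N$ rows are within $\epsilon$ of $Q$, then for some non-singleton $S\in\mathcal F$, every unit vector of $\langle S\rangle$ is within $H\epsilon$ of $Q$.

The version without parameters has two conditions.

- **(C0)** For each non-singleton $S\in\mathcal F$, the rows with support $S$ have a convex hull of dimension $|S|-1$. One of them, again called a center, is in its relative interior.
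- **(G0)** If a subspace $Q$ with $1<\dim Q<r$ contains more than $\dim Q$ rows, then it contains $\langle S\rangle$ for some non-singleton $S\in\mathcal F$.

We call $\mathcal F$ *well-centered* if it satisfies (C0), (C1) and (C2). Conditions (G) and (G0) are the general position assumptions.

**Definition 3** (Excess). A *minimal face* is an inclusion-minimal non-singleton member of $\mathcal F$. The *excess* of a non-singleton $S\in\mathcal F$ is the number of its vertices that belong to no minimal face contained in $S$. The excess of $\mathcal F$ is the largest of these numbers, or zero if there are none.

If the non-singleton faces are not nested, the excess is zero. If all faces have dimension at most two, it is at most one.

## 2.3 Face-Intersect algorithm

Face-Intersect tries each row as a center and computes a subspace from it. It keeps the subspaces near many rows, and discards any that contain a smaller one. It then intersects the survivors to obtain vertices. Missing vertices are selected from the rows.

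For noiseless data the first step can be done exactly. For a row $x$, put

$$L(x)=\operatorname{span}\{M^i:\ \alpha_i>0\text{ for some }\alpha\ge0\text{ with }M^T\alpha=x\}.\tag{2.1}$$

This takes $n$ linear programs. If $x$ is a center of $S$, nonnegativity forces all rows in (2.1) to lie in $\langle S\rangle$. Either (C0) or (C1) then gives $L(x)=\langle S\rangle$.

# Chapter 3. SAT formulation

## 3.1 One variable

Our gadget is the classical pair of tetrahedra between an octahedron and a cube, with a height added. Write vectors of $\mathbb R^5$ as $(t,z,h)$, where $z\in\mathbb R^3$. Define

$$\Omega_0=\{(t,z,h):\ |z_j|\le t,\quad h\ge z_j-z_l\ \text{ for all }j,l\}.$$

For $s=\pm1$, let $V_s=\{v\in\{\pm1\}^3:v_1v_2v_3=s\}$. Put

$$o=(0,0,1),\qquad a_v=\Big(1,\ v,\ \max_jv_j-\min_jv_j\Big),\qquad \phi_s(t,z,h)=h-\frac{3t-s\,e^Tz}{2}.$$

Let $C_s\subseteq\Omega_0$ be the cone generated by $o$ and the $a_v$ with $v\in V_s$. For $v\in V_s$ we have $\phi_s(a_v)=0$. Distinct $u,v\in V_s$ satisfy $u^Tv=-1$. Hence the coordinates with respect to these generators are given by

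$$(t,z,h)=\sum_{v\in V_s}\frac{t+v^Tz}{4}\,a_v+\phi_s(t,z,h)\,o.\tag{3.1}$$

For the six vectors $z=\pm e_j$, put $d(z)=(1,z,2)$. These points lie in both cones, and

$$\phi_s(d(z))=\frac{1+s\,e^Tz}{2}.\tag{3.2}$$

**Lemma 4.** Suppose $w_1,\dots,w_4\in\Omega_0$, and the cone generated by these vectors and $o$ contains all six $d(z)$. Then for some $s$, up to order and positive scaling, the four vectors are $a_v+\theta_vo$ with $v\in V_s$ and $\theta_v\ge0$.

*Proof.* A vector of $\Omega_0$ with $t=0$ is a multiple of $o$. Scale the others to have $t=1$. Their $z$-parts are at most four points of $[-1,1]^3$ whose convex hull contains the six facet centers. Thus there are exactly four distinct points. Each facet contains one of them, and a facet containing only one contains it as its center.

Suppose one point is a facet center, say $\pm e_3$. The two facets $z_1=\pm1$ share at most three points between them, so another point is $\pm e_1$. The remaining two must then be $e_2$ and $-e_2$. This leaves one of the facets $z_3=\pm1$ empty, a contradiction.

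Therefore each facet contains exactly two points, and every point is a vertex of the cube. Two points on a common facet must be diagonally opposite on it. Four pairwise nonadjacent vertices of the cube form $V_1$ or $V_{-1}$. The height constraints of $\Omega_0$ give $\theta_v\ge0$. ∎

**Lemma 5.** There is an absolute constant $\delta>0$ with the following property. Let $w_1,\dots,w_4\in\Omega_0$. Suppose each $d(z)$ is within $\delta$ of a nonnegative combination of $o,w_1,\dots,w_4$ in which $o$ has coefficient $\mu(z)$. Then $\min(\mu(e_1),\mu(-e_1))\le1/4$.

*Proof.* Suppose not, and take counterexamples with $\delta\to0$. Scale each $w_j$ into the compact set $\Omega_0\cap\{t+h=1\}$. A zero vector may be replaced by $o$ with coefficient zero. Applying the functional $t+h$ shows that all coefficients are bounded.

A subsequence therefore converges to exact representations with $\mu(\pm e_1)\ge1/4$. By Lemma 4, some $\phi_s$ is nonnegative on all four limit vectors. Then

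$$\mu(-se_1)\le\phi_s(d(-se_1))=0,\qquad(\because(3.2))$$

which is a contradiction. ∎

## 3.2 Filling the faces of both cones

A *patch* is a linearly independent set of at most three vectors. It *fills* a face $S$ of a cone if it lies in the cone and spans $\langle S\rangle$. We give two versions of the gadget.

**Triangle version.** For each $s$ and each $u\in V_s$, fix $j$ with $u_j=s$. Such a $j$ exists because $u_1u_2u_3=s$. Form the patch

$$\Big\{\Big(1,z,\frac{3-s\,e^Tz}{2}\Big):\ z=-\frac{u_je_j+u_le_l}{2},\quad l=1,2,3\Big\}.\tag{3.3}$$

**Lemma 6.** The patch (3.3) lies in $C_1\cap C_{-1}$. It fills the face $\{a_v:v\in V_s\setminus\{u\}\}$ of $C_s$.

*Proof.* The three vectors are linearly independent. Each has $\|z\|_1=1$, so $1+v^Tz\ge0$ for every cube vertex $v$. Moreover,

$$1+u^Tz=0,\qquad\phi_s=0,\qquad\phi_{-s}=-s\,e^Tz=\frac{1+su_l}{2}\ge0.$$

Now apply (3.1). ∎

**Edge version.** Append four coordinates $y$, and name their unit vectors $p_{s,k}$, for $s=\pm1$ and $k=1,2$. Put

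$$c_0=(1,0,2),\qquad c=c_0+\sum_{s,k}p_{s,k},\qquad c_{s,k}=c+p_{-s,k}.$$

Let $\widehat C_s$ be generated by the five generators of $C_s$ together with $p_{s,1},p_{s,2},c_{s,1},c_{s,2}$. For each $s$ and $k$, and each of the seven generators $w$ of $\widehat C_s$ other than $c_{s,1},c_{s,2}$, form the patch

$$\{c_{s,k},\ c_{s,k}+w/36\}.\tag{3.4}$$

**Lemma 7.** The generators of $\widehat C_s$ form a basis of $\mathbb R^9$. The patch (3.4) lies in $\widehat C_1\cap\widehat C_{-1}$ and fills the edge $\{c_{s,k},w\}$ of $\widehat C_s$.

*Proof.* For either sign $s$,

$$3c=c_{s,1}+c_{s,2}+p_{s,1}+p_{s,2}+\frac14\sum_{v\in V_s}a_v+\frac12o.\tag{3.5}$$

The span of the generators thus contains $c$, and hence both $p_{-s,k}$. This proves the first claim. The patch clearly fills the stated edge.

Now take coordinates with respect to the generators of $\widehat C_{-s}$. By (3.5), all coordinates of $c$ lie in $[1/12,1/3]$. Since $p_{-s,k}$ is a generator, all coordinates of $c_{s,k}$ are at least $1/12$.

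All coordinates of $w$ are at least $-3$. For $w=o$ or $w=a_v$ this follows from (3.1). For $w=p_{s,l}$ it follows from $p_{s,l}=c_{-s,l}-c$. Since $1/12-3/36=0$, the patch lies in $\widehat C_{-s}$. ∎

## 3.3 The data points

Let $\Phi$ be a formula with $\nu\ge1$ variables and three literals per clause, with repetition allowed. An assignment is a vector $\mathbf s\in\{\pm1\}^\nu$. A literal is a pair $(i,\sigma)$, and it is true when $s_i=\sigma$.

Fix one version of the gadget. The space $X$ has a shared coordinate $h$ and one block for each variable. The block is $(t_i,z_i)$ in the triangle version and $(t_i,z_i,y_i)$ in the edge version. Thus $\rho=\dim X$ is $4\nu+1$ or $8\nu+1$. We write $x^{(i)}$ for the copy of a gadget vector $x$ that uses block $i$ and the shared height.

Let $F$ be the linear map on $X$ that lists

$$t_i\pm z_{i,j},\qquad h-z_{i,j}+z_{i,l}\ \ (j\ne l),\qquad\text{and the entries of }y_i\text{, if present}.$$

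Put $\Omega=\{x:F(x)\ge0\}$. We have $\|x\|\le\|F(x)\|\le O^*(1)\|x\|$. Taking $t_i=h=1$, $z_i=0$ and $y_i=e$ shows that $e\in F(X)$.

The list $\mathcal D$ consists of $o$, all $d(z)^{(i)}$, the vectors of all patches copied into all blocks, and one point for each clause:

$$q=\sum_{(i,\sigma)\text{ in the clause}}d(\sigma e_1)^{(i)}-o.\tag{3.6}$$

All these vectors lie in $\Omega$. For (3.6), note that $h=5$, while the differences $z_{i,j}-z_{i,l}$ are at most 3. Let $\mathcal P$ consist of the copied patches and all one-element subsets of $\mathcal D$.

For an assignment $\mathbf s$, let $C(\mathbf s)\subseteq\Omega$ be the sum over $i$ of the copies in block $i$ of $C_{s_i}$, or of $\widehat C_{s_i}$ in the edge version. It has $\rho$ linearly independent generators.

**Lemma 8.** The cone $C(\mathbf s)$ contains $\mathcal D$ if and only if $\mathbf s$ satisfies $\Phi$. Each of its generators is an intersection of faces filled by members of $\mathcal P$.

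*Proof.* By Section 3.1 and Lemmas 6 and 7, only clause points can lie outside the cone. By (3.2), the coefficient of $o$ in (3.6) is the number of true literals minus one. The other coefficients are nonnegative. This proves the first claim.

In the triangle version, $o\in\mathcal D$, and each other generator is the intersection of three filled triangles. In the edge version, the generators $c^{(i)}_{s_i,k}$ belong to $\mathcal D$. Each other generator is the intersection of two filled edges (3.4). ∎

The following sets have smallest singular value at least $1/\mathrm{poly}$:

1. each patch;
2. the generators of $C(\mathbf s)$;
3. a basis of $X$ chosen from $\mathcal D$, consisting of $o$ and the same selection in every block.

The third exists because $o$ and the gadget patches span the gadget space. For the bound, note that patches are copies of finitely many fixed configurations. In the other two cases, every coordinate vector is a combination of at most nine basis vectors with bounded coefficients. The bounds survive applying $F$ and normalizing. We write $G(x)=F(x)/\|F(x)\|_1$.

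## 3.4 The matrix

We replace each patch by clusters of rows, in one of two ways.

- The **plain matrix** has one cluster for each $P\in\mathcal P$, with generators $G(P)$.
- The **padded matrix** has four additional columns, whose unit vectors $b_1,\dots,b_4$ are included as rows. Call $E=\{b_1,b_2\}$ and $E'=\{b_3,b_4\}$ the *pads*. For each $P\in\mathcal P\cup\{\emptyset\}$ there are two clusters, with generators $G(P)\cup E$ and $G(P)\cup E'$.

Let $J$ be the number of clusters and $N=5J+5$. A cluster with generators $g_1,\dots,g_k$, where $k\le5$, has the rows

$$x_l=\sum_{j=1}^k(1+l/N)^{j-1}g_j\quad(l\in[N]),\qquad x_0=x_1+\dots+x_k.\tag{3.7}$$

In the padded matrix we also perturb these rows. Number all rows $1,\dots,n$. To a cluster row numbered $i$, add

$$\tau^{\,i(n+1)^{j-1}}b_j\quad\text{for both }b_j\text{ in its pad}.\tag{3.8}$$

Finally, scale every row to sum to one. The resulting matrix $M$ has rank $r=\rho$ if plain and $r=\rho+4$ if padded.

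**Lemma 9.** One can choose $\tau=2^{-\mathrm{poly}}$ and $\eta=1/\mathrm{poly}$ so that $M$ is computable in polynomial time and has the following properties.

1. Each cluster row is a combination of its $k$ generators with coefficients at least $1/156$. Any $k$ of $x_1,\dots,x_N$ have smallest singular value at least $\eta$.
2. The row $x_0$ is a convex combination of $x_1,\dots,x_k$ with weights at least $1/312$.
3. In the padded matrix, if $N$ rows are within $\epsilon$ of a subspace $Q$, then for one of the pads, every unit vector in its span is within $3\epsilon/\eta$ of $Q$.
4. In the padded matrix, the span of every linearly dependent set of rows contains a pad.

*Proof.* The coefficients of any $k$ of $x_1,\dots,x_N$ in (3.7) form a Vandermonde matrix. Its entries are at most 16, and its determinant has magnitude at least $N^{-10}$. Before perturbation and scaling, these rows therefore have smallest singular value at least $2\eta_0$, for some $\eta_0=1/\mathrm{poly}\le1$.

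Require $\tau\le\eta_0/20$. Each row moves by at most $\sqrt2\tau$, so the singular value remains at least $\eta_0$. The coefficients of $x_0$ on $x_1,\dots,x_k$ change from 1 by at most $6\sqrt2\tau/\eta_0<1/2$. The row sums lie in $[1,156]$. Parts 1 and 2 follow with $\eta=\eta_0/156$.

For part 3, remove the four rows $b_j$ and the $J$ rows $x_0$. At least $4J+1$ of the given rows remain, so five belong to one cluster. By part 1, any unit vector in the span of its pad is a combination of these rows with coefficients of 1-norm at most $\sqrt5/\eta$. This gives the bound.

For part 4, first replace the powers in (3.8) by independent indeterminates $\xi_{ij}$, and work over the field of rational functions. A minimal dependent set contains a cluster row $x$, which lies in the span $Q$ of the other rows of the set.

Suppose $Q$ does not contain the pad of $x$. Then some linear functional vanishes on $Q$ but not on that pad, and its coefficients can be chosen not to involve the two indeterminates of $x$. Its value at $x$ is a nonconstant affine function of those indeterminates. This contradicts $x\in Q$.

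It remains to choose $\tau$ so that substitution preserves the rank of every set of rows. This suffices because the $b_j$ are themselves rows. Each monomial of a minor contains at most one indeterminate from each of the four new columns. By uniqueness of expansions in base $n+1$, the substitution (3.8) sends distinct monomials to distinct powers of $\tau$.

A nonzero minor thus becomes a nonzero polynomial of degree less than $(n+1)^4$. Its coefficients are, up to sign, minors of the unperturbed matrix, so their bit lengths have a common polynomial bound. For a sufficiently small $\tau=2^{-\mathrm{poly}}$, the lowest-order term dominates in every such polynomial, and none vanishes. The numbers in (3.8) have polynomial bit length. ∎

**Remark:** The variants of the assumptions used in [2] also hold. There, general position is stated for affine $Q$. In the proof of part 3, the coefficients sum to one for a pad vertex and to zero for the direction of the pad, so the same estimate applies.

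Centering in [2] is measured by the $(k-1)$th singular value of the matrix with rows $\alpha_l(x_l-x_0)$. This matrix is $\operatorname{diag}(\alpha)(I-e\alpha^T)[x_1,\dots,x_k]^T$. The middle factor is idempotent of rank $k-1$, so the singular value is at least $\eta/312$.

# Chapter 4. Simplex recovery

We have four matrices for each formula. The following table lists what we prove about their faces.

| Matrix | $r$ | Face dimension | Conditions |
|---|---|---|---|
| Edge, plain | $8\nu+1$ | at most 1 | well-centered |
| Edge, padded | $8\nu+5$ | at most 3 | well-centered, (G), (G0), excess at most 2 |
| Triangle, plain | $4\nu+1$ | at most 2 | well-centered |
| Triangle, padded | $4\nu+5$ | at most 4 | well-centered, (G), (G0) |

The parameters are $N$, $H=3/\eta$ and $\gamma=\eta^2/312$. They do not depend on an assignment.

## 4.1 Exact factorizations

**Theorem 10.** For each of the four matrices, every satisfying assignment gives an exact NMF of inner dimension $r$ with $\sigma_r(W)\ge1/\mathrm{poly}$. It is subset-separable by a family with the properties in the table.

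*Proof.* Take as vertices the images under $G$ of the generators of $C(\mathbf s)$. In the padded case add $b_1,\dots,b_4$. Their cone contains all rows by Lemmas 8 and 9. The singular value bound was shown in Section 3.3.

In the plain case, let $\mathcal F$ consist of the faces $S$ filled by patches. In the padded case, let it consist of $S\cup E$ and $S\cup E'$ for all such $S$, together with $E$, $E'$ and the four singletons $\{b_j\}$.

If a patch fills $S$, every strictly positive combination of it has support exactly $S$. Hence each non-singleton member of $\mathcal F$ is the support of an entire cluster, and each singleton is the support of a row. Subset separability follows from Lemma 8 and the identity $(S\cup E)\cap(S\cup E')=S$.

Parts 1 and 2 of Lemma 9 give (C0), (C1) and (C2). Since both pads belong to $\mathcal F$, parts 3 and 4 give (G) and (G0). In the edge version $|S|\le2$, which bounds both the dimension and the excess. In the triangle version $|S|\le3$. ∎

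For the converse, let $X_i$ be the five-dimensional coordinate subspace of $(t_i,z_i,h)$. Define

$$f=\sum_{j}(t_j+e^Ty_j),\qquad f_i=f-t_i,$$

where the $y_j$ are omitted in the triangle version. These functionals are nonnegative on $\Omega$. Since $\|(t_j,z_j)\|\le2t_j$ there,

$$\operatorname{dist}(w,\mathbb Ro)\le2f(w),\qquad\operatorname{dist}(w,X_i)\le2f_i(w)\qquad(w\in\Omega).\tag{4.1}$$

**Theorem 11.** The two triangle matrices have no exact NMFs of inner dimension $r$ other than those in Theorem 10. Their factorizations are thus in bijection with the satisfying assignments.

*Proof.* Suppose the cone of $\rho$ nonnegative vectors contains $F(\mathcal D)$. These vectors form a basis of $F(X)$, so we may pull them back to $\Omega$.

Applying $f$ to the representation of $o$ shows that one generator is a multiple of $o$. Applying $f_i$ shows that the points $d(z)^{(i)}$ use only generators in $X_i$. There are at most four of these besides $o$. By Lemma 4, they are $a_v^{(i)}+\theta_{i,v}o$ with $v\in V_{s_i}$, for some $s_i$. This accounts for all $4\nu+1$ generators.

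Consider a vector $\sum_v\lambda_va_v^{(i)}$ in a patch (3.3) of sign $s_i$. In the present basis, its coefficient on $o$ is $-\sum_v\lambda_v\theta_{i,v}$, and this must be nonnegative. Each $v$ has $\lambda_v>0$ for some such vector. Hence all $\theta_{i,v}$ vanish. The cone is $C(\mathbf s)$, and $\mathbf s$ satisfies $\Phi$ by Lemma 8. This settles the plain case.

In the padded case, nonnegativity forces each $b_j$ to be a vertex. Delete these vertices and the four new columns, and apply the preceding argument to the other $\rho$ vertices. Each is used with positive weight by some $x\in\mathcal D$. It is therefore used by rows of both clusters of the patch $\{x\}$. One cluster vanishes in the columns of $E$ and the other in those of $E'$. So the vertex vanishes in all four new columns, as required. ∎

## 4.2 Approximate factorizations

**Lemma 12.** There is a bound $\epsilon_0=1/\mathrm{poly}$ such that, in either version, the following holds. If every vector of $F(\mathcal D)$ is within $\epsilon\le\epsilon_0$ of the cone of $\rho$ nonnegative vectors, then $\Phi$ is satisfiable.

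*Proof.* Throughout, $\epsilon_0$ is taken small enough in terms of the polynomial factors that appear.

We first move the vectors into $F(\Omega)$. Scale them to sum to one, replacing any zero vector arbitrarily, and make them the rows of $W$. By nonnegativity, all coefficients in the approximations are $O^*(1)$.

Let the rows of $B$ be the images of the basis chosen from $\mathcal D$ in Section 3.3. Then $B=A_0W+O^*(\epsilon)$ with $A_0$ square. Since $\sigma_\rho(B)\ge1/\mathrm{poly}$ and both factors have norm $O^*(1)$, both have $\rho$th singular value at least $1/\mathrm{poly}$. Hence

$$W=A_0^{-1}B+O^*(\epsilon).$$

The rows of $A_0^{-1}B$ lie in $F(X)$. Adding an $O^*(\epsilon)$ multiple of $e\in F(X)$ makes them nonnegative. Pull them back by $F$ and scale to unit length. We obtain $w_1,\dots,w_\rho\in\Omega$ with smallest singular value at least $1/\mathrm{poly}$. Every point of $\mathcal D$ has the form

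$$\sum_j\lambda_jw_j+O^*(\epsilon),\qquad0\le\lambda_j\le O^*(1).\tag{4.2}$$

For the point $o$, we have $\sum_j\lambda_j\ge1/2$ and $\sum_j\lambda_jf(w_j)=O^*(\epsilon)$. Some $w_j$ therefore has $f(w_j)=O^*(\epsilon)$. It has unit length and nonnegative height, so $w_j=o+O^*(\epsilon)$ by (4.1). Replace it by $o$. This preserves (4.2), and the smallest singular value $\beta$ of the new vectors is still at least $1/\mathrm{poly}$.

Next we isolate the blocks. Put $I_i=\{j:f_i(w_j)<\beta/6\}$. This set includes the index of $o$. Its vectors are within $\beta/3$ of the five-dimensional space $X_i$. Six of them would have smallest singular value at most $\sqrt6\beta/3<\beta$, which is impossible. Thus $|I_i|\le5$.

Apply $f_i$ to the representation (4.2) of $d(z)^{(i)}$. The total weight outside $I_i$ is $O^*(\epsilon)$, so

$$d(z)^{(i)}=\mu_i(z)\,o+\sum_{j\in I_i,\ w_j\ne o}\lambda_jw_j+O^*(\epsilon).\tag{4.3}$$

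Projection onto the coordinates of $X_i$ maps $\Omega$ into $\Omega_0$. Lemma 5 therefore gives a sign $s_i$ with $\mu_i(-s_ie_1)\le1/4$.

Suppose this assignment violates a clause. Substituting (4.3) into (3.6) represents its point $q$, up to $O^*(\epsilon)$, with coefficient at most $3/4-1=-1/4$ on $o$. In (4.2), the coefficient is nonnegative. Subtracting the two representations gives

$$\beta/4\le O^*(\epsilon),$$

which is false for a sufficiently small $\epsilon_0=1/\mathrm{poly}$. ∎

**Theorem 13.** If $\Phi$ is unsatisfiable, then each of the four matrices satisfies $\|M-AW\|_F\ge1/\mathrm{poly}$ for all nonnegative $A,W$ of inner dimension $r$.

*Proof.* Scale the rows of $W$ to sum to one. Suppose every row of $M-AW$ has 1-norm at most $\epsilon<1/4$. The plain matrix has $G(x)$ as a row for every $x\in\mathcal D$. Lemma 12 then applies with error $O^*(\epsilon)$.

In the padded case, the row sums of $A$ lie in $[1-\epsilon,1+\epsilon]$. The approximation of $b_j$ has mass at most $\epsilon$ outside the column of $b_j$. Some row of $W$ therefore has mass at most $2\epsilon$ outside that column. The four rows obtained in this way are distinct.

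Delete these rows and the four new columns. There remain $\rho$ rows of $W$, and the error in each row is at most $\epsilon+2\epsilon(1+\epsilon)\le4\epsilon$. By Lemma 9, the truncated matrix contains a multiple of each $G(x)$ with factor at least $1/156$. Lemma 12 again applies with error $O^*(\epsilon)$.

In both cases unsatisfiability forces $\epsilon\ge1/\mathrm{poly}$. Passing to the Frobenius norm loses at most a factor $\sqrt m$. ∎

The exponential time hypothesis (ETH) [6] rules out time $2^{o(\nu)}\mathrm{poly}$ for 3-SAT. Valiant and Vazirani [8] showed that NP = RP if satisfying assignments can be found in randomized polynomial time for formulas having exactly one. The standard parsimonious reduction extends this to three literals per clause.

**Corollary 14.** There is an absolute constant $\kappa$ for which the following holds. Let $M$ be a rational matrix of rank $r$ with $n$ rows. Suppose it is promised to have an exact subset-separable NMF of inner dimension $r$, with well-centered faces and $N,1/\gamma,1/\sigma_r(W)\le n^\kappa$. Consider the task of finding *any* nonnegative $A,W$ of inner dimension $r$ with $\|M-AW\|_F<n^{-\kappa}$.

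1. The task is NP-hard for faces of dimension at most one.
2. It is NP-hard for faces of dimension at most three and excess at most two that satisfy (G0), and (G) with $H\le n^\kappa$.
3. Under ETH, neither case can be solved in time $2^{o(r)}$ times a polynomial in the input size.
4. Suppose the exact NMF of inner dimension $r$ is also promised to be unique. Unless NP = RP, there is no randomized polynomial time algorithm for dimension at most two. Nor is there one for dimension at most four under the general position conditions of part 2.

*Proof.* Since $n$ is at least the number of variables plus clauses, all polynomial bounds above are at most $n^\kappa$ for some $\kappa$. Run a proposed algorithm on the appropriate matrix of $\Phi$, stop it at its time bound, and check its output. By Theorem 10, the promise holds if $\Phi$ is satisfiable. By Theorem 13, no valid output exists otherwise.

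The edge matrices give parts 1 and 2, and also part 3 because $r\le8\nu+5$. For part 4, use the triangle matrices and Theorem 11. The algorithm then distinguishes formulas with one solution from formulas with none. Fixing variables one at a time finds the solution, and [8] applies. ∎

## 4.3 Post processing

We now show that dimension three and excess two in part 2 cannot be lowered. The idea is to extend the data cone along the minimal faces, which are the faces that general position certifies.

**Theorem 15.** Let a rational matrix $M$ have an exact NMF, with $W$ of full row rank, that is subset-separable by a family $\mathcal F$ of excess at most one. Assume either (C0) and (G0), or (C1), (C2) and (G) with $N$ given. Then $A$ and $W$ can be computed in polynomial time. In particular, this holds for properly filled faces of dimension at most two.

*Proof.* Each $\langle S\rangle$ with $S\in\mathcal F$ is spanned by rows of $M$. Each vertex spans an intersection of these spaces. So the vertices are rational of polynomial size, and they form a basis of the row space $R$ of $M$.

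*Finding the minimal faces.* Call a subspace $Q$ with $1<\dim Q<r$ *crowded* if it contains more than $\dim Q$ rows. Under the second set of assumptions, require at least $N$ rows instead.

By Section 2.3, the span of every non-singleton member of $\mathcal F$ is a crowded $L(x)$. By general position, every crowded $L(x)$ contains such a span. Therefore the inclusion-minimal crowded spaces $L(x)$ are exactly the spans of the minimal faces.

*Two subspaces for each vertex.* With $U$ ranging over the minimal faces, define

$$Y_j=\sum_{U\not\ni j}\langle U\rangle,\qquad D_j=\bigcap_{U\ni j}\langle U\rangle.\tag{4.4}$$

An empty sum is $\{0\}$ and an empty intersection is $R$. These spaces can be listed without knowing the vertices. Start with the chain $\{0\}\subset R$. For each $U$ in turn, insert $Z+(Z'\cap\langle U\rangle)$ between all consecutive members $Z\subset Z'$, and remove repetitions.

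Every member is the span of a set of vertices. Hence the chain has at most $r+1$ members, each with a reduced echelon basis of polynomial size. At the end, all vertices added in a step $Z\subset Z'$ belong to the same minimal faces, namely those with $Z'\subseteq Z+\langle U\rangle$. Each step thus determines the pair (4.4) for its vertices.

*A description of the cone.* If $\dim D_j=1$, its nonnegative vector of sum one is $W^j$. Let $K$ be the cone generated by these vertices and the rows of $M$. We claim that

$$\operatorname{cone}(W^1,\dots,W^r)=\bigcap_{j=1}^r(K+Y_j).\tag{4.5}$$

A vector of $K+Y_j$ has a nonnegative coefficient on $W^j$. So the right side is contained in the left.

For the other inclusion, consider a vertex $W^i\notin K$. Then $\{i\}\notin\mathcal F$ and $\dim D_i>1$. For $j\ne i$, choose $S\in\mathcal F$ containing $i$ but not $j$. There are two cases.

- Some minimal face inside $S$ contains $i$. Then $W^i\in Y_j$.
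- No such face exists. Since the excess is at most one, $S\setminus\{i\}$ is a union of minimal faces, and these omit both $i$ and $j$. A center of $S$ is a positive multiple of $W^i$ plus a vector of $\langle S\setminus\{i\}\rangle$. Hence $W^i$ lies in both $K+Y_j$ and $K+Y_i$.

This gives $W^i\in K+Y_j$ for all $j\ne i$. Since $\dim D_i>1$, some $j\ne i$ belongs to every minimal face containing $i$. For this $j$ the second case must occur, so $W^i\in K+Y_i$ as well. This proves (4.5).

*Extracting the vertices.* Adding the equation $e^Tx=1$ to (4.5) describes the simplex by a linear system of polynomial size, with auxiliary variables. Suppose fewer than $r$ vertices have been found. Choose a linear functional that vanishes on them but not on $R$. Its maximum or its minimum over the simplex is nonzero. The lexicographically least optimizer of that problem is a new vertex, and linear programming finds it. After $r$ rounds we know $W$, and we solve $M=AW$ for $A$. ∎

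**Remark:** A stronger general position assumption permits any excess. Suppose the faces are well-centered and every minimal dependent set of rows spans $\langle S\rangle$ for some face $S$. If $\dim L(x)>1$, averaging representations of $x$ gives a dependence involving all rows in (2.1). Each of these rows thus lies in a minimal dependent subset of them, so $L(x)$ is the span of a face. Use all these spaces in (4.4). Every vertex then belongs to $K$, and the last step recovers $W$.

## 4.4 Summary

**Algorithm 1** Recovering the simplex from faces of excess at most one

1. **Input:** A noiseless matrix $M$ satisfying the assumptions of Theorem 15.
2. **Output:** The factors $A$ and $W$.
3. Compute $L(x)$ for each row, and keep the inclusion-minimal crowded spaces.
4. Refine the chain $\{0\}\subset R$ by these spaces, and list the pairs (4.4).
5. Form $K$ from the rows and the one-dimensional spaces $D_j$.
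6. Extract the $r$ vertices from (4.5) by linear programming, and solve for $A$.

# Chapter 5. Examples and Conclusions

## 5.1 Examples

Our first example needs no complexity assumption. Take $\nu$ variables and no clauses. By Theorems 10 and 11, the padded triangle matrix has rank $4\nu+5$ and exactly $2^\nu$ factorizations of that inner dimension. All are subset-separable by properly filled faces, in both senses of Definition 2 and with the same parameters.

Already for $\nu=1$, this contradicts the uniqueness asserted in [5, Theorem 4.1]. It also contradicts [5, Theorem 4.2], whose bound on the error in $W$ tends to zero with the noise. The example has nested faces, which those statements allow. It does not affect their validity for faces that are not nested.

The second example shows that Face-Intersect fails before the problem becomes hard. Apply the padding of Section 3.4 to the single vector $g=(1/2,1/2)$. The proofs of Lemma 9 and Theorem 10 give a properly filled factorization with $r=5$. Its faces are the four singletons $\{b_j\}$ and

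$$E,\qquad E',\qquad\{g\}\cup E,\qquad\{g\}\cup E'.$$

Even with exact face finding, Face-Intersect discards both triangles, because each contains an edge. The two edges are disjoint, so it selects all vertices from the rows and misses $g$. The excess is one, and Algorithm 1 recovers $g$.

## 5.2 Conclusions

The quadratic program of [2] addresses the recovery of a face from its center. We have shown that solving this step perfectly still leaves an NP-hard problem, namely deciding which of the recovered faces belong together. Without general position, this happens already for edges. Under the general position assumption of [2, 5], it happens from dimension three, or excess two, and the smaller noiseless cases are polynomial.

Two questions remain. We have analyzed Algorithm 1 only for noiseless data, and it would be useful to combine it with the noisy faces produced in [2]. We also do not know whether the bounds for unique factorizations hold in dimensions one and three.

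# References

[1] M. Abdolali and N. Gillis. Simplex-structured matrix factorization: sparsity-based identifiability and provably correct algorithms. *SIAM Journal on Mathematics of Data Science*, 3(2), 2021. arXiv:2007.11446.

[2] S. M. Ananthanarayanan. *A Quadratic Programming Approach to Find Faces in Robust Nonnegative Matrix Factorization*. Master's thesis, University of Waterloo, 2017.

[3] S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization – provably. In *STOC*, 2012.

[4] D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? In *NIPS*, 2003.

[5] R. Ge and J. Zou. Intersecting faces: non-negative matrix factorization with new guarantees. In *ICML*, 2015. Theorem numbers refer to arXiv:1507.02189.

[6] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.

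[7] Y. Shitov. A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068, 2016.

[8] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

[9] S. A. Vavasis. On the complexity of nonnegative matrix factorization. *SIAM Journal on Optimization*, 20(3):1364–1377, 2009.
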